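# Simulated Annealing in Hilbert Space: An Exact Criterion for Slowly Cooled Random Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simulated annealing for a function $U$ on an infinite-dimensional separable Hilbert space, assuming only a Lipschitz gradient and at least quadratic growth. There need be no minimizer and no Gibbs measure. The algorithm evaluates $U$ twice per step, along a random direction. The directions and the injected noise are Gaussian, with a trace-class covariance having eigenvalues $q_1\ge q_2\ge\cdots>0$. The gains satisfy a summability condition. The temperature is nonincreasing, with $T(t^2)\ge2^{-\gamma}T(t)$ for large $t$ and some $\gamma<1$; an example is $T(t)=(\log t)^{-\gamma}$. We prove that $U(X_k)\to\inf U$ in probability for every such $U$ if and only if $jT(1/q_j)\to0$, and we give a rate. By contrast, unpreconditioned gradient descent with bounded, nonsummable gains fails on some such $U$, whatever additive noise is prescribed in advance.

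**Key Words.** Simulated annealing, Random search, Stochastic approximation, Hilbert space.

## 1. Introduction

Suppose that a smooth nonconvex function $U$ is to be minimized over a separable Hilbert space $\mathbb H$, as happens when the unknown is an image, a control or a path. For a ball in $\mathbb R^d$, Gelfand and Mitter [1] proved that a suitably confined version of

$$X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_kW_k \tag{1.1}$$

converges in probability to the global minima. Here $\xi_k$ is a measurement error and $b_kW_k$ is slowly decreasing Gaussian noise. Their illustration was the random directions method of [2], which needs two evaluations of $U$ per step in place of $d+1$. They raised the possibility that it needs fewer evaluations in total.

That method still makes sense when $d=\infty$. Let $Q$ be a trace-class covariance operator, let $D_k,W_k$ be independent $N(0,Q)$ vectors, and put

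$$X_{k+1}=X_k-a_kG_kD_k+b_kW_k,\qquad G_k=\frac{U(X_k+h_kD_k)-U(X_k)}{h_k}+\zeta_k, \tag{1.2}$$

where $\zeta_k$ is a scalar measurement error. The associated stochastic differential equation is

$$dx(t)=-Q\nabla U(x(t))\,dt+\sqrt{2T(t)}\,Q^{1/2}dw(t), \tag{1.3}$$

where $w$ is a cylindrical Wiener process and $T(t)$ is the temperature.

In finite dimensions, annealing is understood through the Gibbs law proportional to $e^{-U/T}$. See [3]–[5] for the diffusion, [1], [6], [7] for recursions, and [8] for a two-point method. In $\mathbb H$ this law is generally missing. Already for $U=|x|^2/2$, an invariant law would give every coordinate variance $T$.

The infinite-dimensional Langevin and Metropolis methods of [9]–[11] avoid the difficulty by building in a Gaussian reference measure. The energy is then its Cameron–Martin quadratic form plus a lower-order term, and this supplies compactness. Preconditioned annealed sampling of Gaussian mixtures is studied in [12], and a consensus-based particle method in [13]. We know of no convergence theorem for (1.2) or (1.3) that covers general smooth coercive functions on $\mathbb H$.

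We consider all $U$ with Lipschitz gradient and at least quadratic growth, and obtain three results.

First, for the slow schedules and the gains specified in (A2) and (A3) below, (1.2) converges in value for every such $U$ exactly when $jT(1/q_j)\to0$, where $q_j$ are the eigenvalues of $Q$. The $j$th coordinate comes into play at time $1/q_j$, so the condition says that the thermal energy of the coordinates in play tends to zero.

Second, under that condition the excess of $U(X_k)$ over the infimum is controlled by a Galerkin approximation error and, up to a logarithm, by this thermal energy.

Finally, (1.1) itself does not extend to this class, even with exact gradients. For bounded, nonsummable gains, no additive noise prescribed in advance makes it globally convergent. The reason is that the gradient can lead the state into new directions before the noise reaches them. Random directions prevent this, because they precondition the drift by the covariance of the noise.

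Our analysis replaces the Gibbs law by a moving weight, which is Gibbsian in the coordinates in play and follows the heat kernel in the others. It uses the Bochner formula [14], and heat kernel weights of the kind familiar from parabolic monotonicity formulas [15]. The passage from (1.3) to (1.2) is an asymptotic coupling in the sense of [16]. The negative result hides a chain of directions from the algorithm, as in oracle lower bounds [17], [18].

## 2. Main Results and Discussion

Let $Qe_j=q_je_j$, where $\{e_j\}$ is an orthonormal basis of $\mathbb H$, $q_1\ge q_2\ge\cdots>0$ and $\sum q_j<\infty$. The initial point $X_0$ is deterministic. Put $t_k=\sum_{i<k}a_i$ and $\beta_t=1/T(t)$, and let $\mathscr F_k$ denote the history before step $k$. The letters $C,c$ denote positive constants that may change from line to line. Our assumptions are as follows.

**(A1)** $\nabla U$ is $L$-Lipschitz, and $U(x)\ge m|x|^2-m'$ for some $m\in(0,1]$ and $m'\ge0$.

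**(A2)** $T:[0,\infty)\to(0,\infty)$ is $C^1$ and nonincreasing. For some $\gamma\in(0,1)$, $T(t^2)\ge2^{-\gamma}T(t)$ for all large $t$.

**(A3)** $a_k>0$, $t_k\to\infty$, $0<h_k\le1$, $b_k^2=2\int_{t_k}^{t_{k+1}}T(t)\,dt$, and, with $\sigma_k$ as in (A4),
$$\sum_k(1+t_k)^2\big(a_k^2(1+\sigma_k^2)+a_kh_k\big)<\infty .$$

**(A4)** $D_k$ is independent of $\mathscr F_k$. Given $\mathscr F_k$ and $D_k$, the error $\zeta_k$ has mean zero and variance at most $\sigma_k^2$. The vector $W_k$ is independent of $(\mathscr F_k,D_k,\zeta_k)$.

Define the effective dimension, the thermal energy, and its logarithmic correction by

$$N(t)=\sum_j\min(1,q_jt),\qquad \omega(t)=T(t)N(t),\qquad \bar\omega(t)=\omega(t)\log\frac1{\omega(t)} .$$

Fix an integer $p$ with $2^{p(1-\gamma)}\ge3$, and put $\delta=2^{-p-1}$. Let $\mathbb H(r)=\operatorname{span}\{e_j:q_jr\ge1\}$ and

$$\Delta(x,t)=\min\{U(y):y\in x+\mathbb H(t^\delta)\}-\inf U .$$

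Since $U$ is continuous, $\Delta(x,t)\to0$ as $t\to\infty$.

**THEOREM 1.** *Assume (A2)–(A4). The iterates (1.2) satisfy $U(X_k)\to\inf U$ in probability for every $U$ obeying (A1) if and only if*

$$\lim_{j\to\infty}j\,T(1/q_j)=0. \tag{2.1}$$

*In that case $\omega(t)\to0$, and for every such $U$*

$$\lim_{k\to\infty}P\big\{U(X_k)-\inf U\le8\Delta(X_0,t_k)+2^{p+4}\bar\omega(t_k)\big\}=1. \tag{2.2}$$

**THEOREM 2.** *Let $\{a_k\}$ be a bounded positive sequence with $\sum a_k=\infty$, and let $\{\eta_k\}$ be any sequence of $\mathbb H$-valued random variables. For every $X_0\in\mathbb H$ and $\varepsilon>0$ there are $\lambda>0$ and a function $U$ such that the iterates*
$$X_{k+1}=X_k-a_k\nabla U(X_k)+\eta_k$$
*satisfy*
$$P\{U(X_k)\ge\inf U+\lambda/2\text{ for all }k\}\ge1-\varepsilon .$$
*The function $U$ differs from $\frac\lambda2|x-x_*|^2$, for some $x_*$, by a bounded smooth function with bounded derivatives of every order. In particular it obeys (A1).*

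We record some elementary facts. Assumption (A2) gives $\beta_t=O((\log t)^\gamma)$.

Condition (2.1) is equivalent to $\omega(t)\to0$. One direction follows from $N(1/q_j)\ge j$. For the other, (2.1) shows that $n(t)=\dim\mathbb H(t)$ is $o(\beta_t)$, so
$$N(t)=\int_0^1n(t/u)\,du\le n(t^2)+\int_0^{1/t}n(u^{-2})\,du=o(\beta_t).$$
Condition (2.1) also makes $q_j$ decay faster than exponentially, so that $\sum q_j^{1/4}<\infty$.

In proving Theorem 1 we normalize $\inf U=0$. Every nonnegative function with $L$-Lipschitz gradient satisfies

$$|\nabla U|^2\le2LU,\qquad U(x)\le2U(y)+L|x-y|^2. \tag{2.3}$$

The theorems rest on four lemmas. In the first three we assume (A1)–(A4).

**LEMMA 1.** *Assume (2.1). For all large $n$ there is a process $Y^n(t)$, $t\ge t_n$, with $E|Y^n(t_k)-X_k|^2\le C/(1+t_k)$ for $k\ge n$. The total variation distance between its path law and that of the solution of (1.3) with $x(t_n)=X_n$ tends to zero as $n\to\infty$.*

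**LEMMA 2.** *If $U(x)=|x|^2/2$ and $X_k\to0$ in probability, then $\omega(t)\to0$.*

**LEMMA 3.** *Assume (2.1). The solution of (1.3), started at any time from any point $x$, satisfies*
$$\lim_{t\to\infty}P\{U(x(t))>2\Delta(x,t)+2^{p+2}\bar\omega(t)\}=0 .$$

In the last lemma, $\|\cdot\|$ is the norm of $L^2(\mathbb R)$ and $P_l$ is multiplication by $1_{[l,\infty)}$.

**LEMMA 4.** *There are $a_*>0$, $y_0\in L^2(\mathbb R)$, and a bounded smooth function $g$ on $L^2(\mathbb R)$, with bounded derivatives of every order and $g(0)=0$, such that $\Phi=\frac12\|\cdot\|^2-g$ has the following property. If $0<a_k\le a_*$ and $\sum a_k=\infty$, there are integers $0=K_0<K_1<\cdots$ and numbers $\varepsilon_l>0$ such that the relations*
$$y_{k+1}=y_k-a_k\nabla\Phi(y_k)+v_k,\qquad\sum_{K_l\le k<K_{l+1}}\|P_lv_k\|\le\varepsilon_l\quad(l\ge0)$$
*imply $\Phi(y_k)\ge1/2$ for all $k$.*

Section 3 treats Lemmas 1 and 2. Lemma 3, the main step, occupies Section 4, and Lemma 4 is proved in Section 5. We first deduce the theorems.

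**PROOF OF THEOREM 1.** Necessity is Lemma 2. Assume (2.1) and fix a large $n$.

By (1.2) and Proposition 1 below, $E\langle X_n-X_0,e_j\rangle^2\le C_nq_j$. Hence the component of $X_n-X_0$ orthogonal to $\mathbb H(t^\delta)$ has mean square $O(t^{-\delta/2})$. Since $\bar\omega(t)\ge c/\log t$, (2.3) and Lemma 1 give
$$\Delta(X_n,t_k)\le2\Delta(X_0,t_k)+o_P(\bar\omega(t_k)),\qquad U(X_k)\le2U(Y^n(t_k))+o_P(\bar\omega(t_k)).$$

Apply Lemma 3 conditionally on $X_n$. It follows that the upper limit of the probability that the inequality in (2.2) fails is at most the total variation distance in Lemma 1. Now let $n\to\infty$. □

**PROOF OF THEOREM 2.** Put $\lambda=a_*/\sup a_k$ and apply Lemma 4 to the gains $\lambda a_k$. Let $\Pi_n$ be the projection onto the closed span of $\{e_j:j\ge n\}$. Since $\Pi_n\to0$ strongly, there are $n_0<n_1<\cdots$ with
$$P\Big\{\sum_{k<K_{l+1}}|\Pi_{n_l}\eta_k|>\varepsilon_l\Big\}\le\varepsilon2^{-l-1}.$$
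Using disjoint infinite sets of basis vectors, choose a linear isometry $J:L^2(\mathbb R)\to\mathbb H$ that maps $L^2[l,l+1)$ into the range of $\Pi_{n_l}$ for each $l\ge0$. Then $\|P_lJ^*\eta\|\le|\Pi_{n_l}\eta|$ for every $\eta\in\mathbb H$.

Set $x_*=X_0-Jy_0$ and
$$U(x)=\lambda\big(\tfrac12|x-x_*|^2-g(J^*(x-x_*))\big).$$
The sequence $y_k=J^*(X_k-x_*)$ obeys the recursion of Lemma 4, with gains $\lambda a_k$ and $v_k=J^*\eta_k$. With probability at least $1-\varepsilon$ we therefore have $U(X_k)\ge\lambda\Phi(y_k)\ge\lambda/2$ for all $k$. On the other hand $U(x_*)=0$. □

For an example, take $a_k=A/k$ as in [1], with $h_k=k^{-c}$ and $\sigma_k^2=O(k^{1-c})$. Take $T(t)$ proportional to $(\log t)^{-\gamma}$ for large $t$. Then $b_k^2\sim B/(k(\log\log k)^\gamma)$, and (2.1) reads
$$j^{-1/\gamma}\log(1/q_j)\to\infty .$$
If $Q$ is a heat operator on $L^2$ of the circle, then $\log(1/q_j)$ has order $j^2$. Among $\gamma\in(0,1)$, the algorithm then converges for every $U$ precisely when $\gamma>1/2$.

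Theorem 1 holds, with the same proof, if $G_kD_k$ is replaced by $Q\nabla U(X_k)$. What separates the two theorems is therefore the preconditioner, which random directions provide automatically.

The rate is logarithmically slow, and its thermal part cannot be much improved. For $U=|x|^2/2$ and $x(0)=0$, the $j$th coordinate of (1.3) has variance at least $T(t)(1-e^{-2q_jt})$. Hence $EU(x(t))\ge\omega(t)/4$.

Assumption (A2) excludes the classical schedule $C/\log t$, which cannot serve the whole class (A1). Indeed, suppose $T(t)\log t$ is bounded above. By the law of the iterated logarithm, the first coordinate in the quadratic example is then almost surely bounded. A deeper well placed far enough along $e_1$ is thus missed with positive probability.

Together, these two observations show that no nonincreasing schedule makes (1.3) converge for every $U$ when $q_j\ge e^{-Cj}$. This includes all covariances with polynomially decaying spectrum. When $q_j\le\exp(-j^{1+c})$, Theorem 1 provides a schedule. We do not determine where, between these two decay rates, a successful schedule first exists.

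## 3. Proofs of Lemmas 1 and 2

Write $\xi_k=G_kD_k-Q\nabla U(X_k)$, and let a superscript $j$ denote the $j$th coordinate. Put
$$c_k=a_k^2(1+\sigma_k^2+t_k)+a_kh_k .$$
By (A3), $a_k\to0$ and $\sum(1+t_k)c_k<\infty$.

**PROPOSITION 1.** *We have $EU(X_k)\le C(1+t_k)$, and*
$$|E\{\xi_k^j\mid\mathscr F_k\}|\le Ch_k\sqrt{q_j},\qquad E(\xi_k^j)^2\le Cq_j(1+\sigma_k^2+t_k).$$

**PROOF.** We have $|G_k-\zeta_k-\langle\nabla U(X_k),D_k\rangle|\le Lh_k|D_k|^2/2$. Gaussian moment bounds and (2.3) give the asserted bound on the conditional mean. They also give
$$E\{(\xi_k^j)^2\mid\mathscr F_k\}\le Cq_j(1+\sigma_k^2+U(X_k)).$$
Sum over $j$, expand $U(X_{k+1})$ about $X_k$, and discard the term $-a_k|Q^{1/2}\nabla U(X_k)|^2$. The result is
$$EU(X_{k+1})\le\big(1+C(a_kh_k+a_k^2)\big)EU(X_k)+C(a_k+a_k^2\sigma_k^2).$$
The remaining assertions follow from (A3). □

**PROOF OF LEMMA 1.** The errors $\xi_k$ lie outside the Cameron–Martin space. We therefore store them, and release them gradually through that space. Take $n$ so large that $a_k\sqrt{q_1}\le1$ for $k\ge n$, and define
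$$R_n=0,\qquad R_{k+1}=(I-a_kQ^{1/2})R_k+a_k\xi_k .$$

Split $\xi_i^j$ into a martingale difference and its conditional mean. Use orthogonality for the first part, and the Cauchy–Schwarz inequality with $\sum a_ih_i<\infty$ for the second. This gives
$$E(R_k^j)^2\le Cq_j\sum_{i=n}^{k-1}c_i\,e^{-\sqrt{q_j}(t_k-t_{i+1})}.$$
Since $\sum q_j^{1/4}<\infty$, we have $\sum_jq_je^{-\sqrt{q_j}u}\le C(1+u)^{-3/2}$ for $u\ge0$. Hence

$$E|R_k|^2\le C\sum_{i=n}^{k-1}c_i(1+t_k-t_{i+1})^{-3/2}\le\frac C{1+t_k}. \tag{3.1}$$

Realize $b_kW_k$ as $\int_{t_k}^{t_{k+1}}\sqrt{2T}\,Q^{1/2}dw$. For $t_k\le t<t_{k+1}$ set
$$Y^n(t)=X_k+R_k-(t-t_k)\big(Q\nabla U(X_k)+Q^{1/2}R_k\big)+\int_{t_k}^t\sqrt{2T}\,Q^{1/2}dw .$$
This process is continuous and starts at $X_n$. It solves (1.3) with $dw$ replaced by $dw+v\,dt/\sqrt{2T}$, where
$$v(t)=Q^{1/2}\big(\nabla U(Y^n(t))-\nabla U(X_k)\big)-R_k .$$
By Proposition 1, $E|v(t)|^2\le C(E|R_k|^2+a_k(1+t_k))$.

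By Girsanov's theorem, adding an adapted drift $f$ to a Wiener process produces a law of relative entropy at most $\frac12E\int|f|^2$. Solutions of (1.3) are pathwise unique. So the relative entropy between the two path laws in the lemma is at most
$$\frac14\int_{t_n}^\infty\beta_tE|v(t)|^2\,dt\le C\sum_{i\ge n}(1+t_i)c_i .$$
Here we used $\beta_t\le C(1+t)^{1/4}$ and the first inequality in (3.1). Pinsker's inequality finishes the proof. □

**PROOF OF LEMMA 2.** Now $X_{k+1}=(I-a_kQ)X_k-a_k\xi_k+b_kW_k$. The products $\prod_{l=i}^{k-1}(I-a_lQ)$ are uniformly bounded, and they tend strongly to zero as $k\to\infty$.

By Proposition 1, the errors with index $i\ge n$ contribute at most $C(\sum_{i\ge n}c_i)^{1/2}$ to $X_k$ in mean norm. For fixed $n$, the contributions of the earlier errors and of $X_0$ tend to zero. Thus $X_k-\Gamma_k\to0$ in probability, where
$$\Gamma_0=0,\qquad\Gamma_{k+1}=(I-a_kQ)\Gamma_k+b_kW_k .$$
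Since $\Gamma_k$ is centered Gaussian and tends to zero in probability, $E|\Gamma_k|^2\to0$.

The variance $v_k$ of $\Gamma_k^j$ satisfies $v_{k+1}\ge(1-2a_kq_j)v_k+2a_kq_jT(t_{k+1})$. Fix $n$ with $2a_kq_1\le1$ for $k\ge n$. For all large $k$, uniformly in $j$,
$$v_k\ge T(t_k)\big(1-e^{-2q_j(t_k-t_n)}\big)\ge\tfrac12T(t_k)\min(1,q_jt_{k+1}).$$
Hence $\omega(t)\le2E|\Gamma_k|^2$ for $t_k\le t\le t_{k+1}$. □

## 4. Proof of Lemma 3

Let $s=t^{2^{-p}}$. We show that the law at time $t$ hardly changes if, at time $s$, the coordinates in play are moved to a near-minimizer. We also show that a process started there keeps its low energy until time $t$.

After translating space and time we may suppose $x(0)=0$. This preserves (A1), with other constants, and also (A2) and (2.1). It does not increase $\omega$ at corresponding times. Since $\delta<2^{-p}$, it suffices to prove

$$P\{U(x(t))>2U(y)+2^{p+2}\bar\omega(t)\}\to0 \tag{4.1}$$

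uniformly for $y\in\mathbb H(s)$ in any fixed sublevel set of $U$.

We prove (4.1) for the equation restricted to $\operatorname{span}(e_1,\dots,e_d)\supset\mathbb H(s)$. We take $U\ge0$ smooth, with bounded derivatives of order two and higher. All constants and $o(1)$ terms will depend only on $L,m,m',Q,T$ and on upper bounds for $U(0)$ and $U(y)$. In particular, they are independent of $d$. The general case follows at each fixed $t$ by mollifying $U$ and then letting $d\to\infty$. Indeed, the solutions converge by Gronwall's inequality, and the inequality in (4.1) is strict.

Fix $\kappa\in(0,1]$ and put $\tau(r)=2\int_0^rT$. At time $r$, divide the indices into
$$F=\{j:q_jr\ge\kappa\},\qquad S=\{j:q_jr<\kappa\}.$$
Let $\nu_r^\kappa$ be the product measure whose $j$th factor is
$$N(0,q_j\tau(r))\quad\text{for }j\in S,\qquad\big(2\pi q_j\tau(\kappa/q_j)\big)^{-1/2}dx_j\quad\text{for }j\in F .$$
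Thus each Gaussian density is replaced by its maximum value at time $\kappa/q_j$. At these switching times the measure increases. Moreover $\nu_r^1\le\nu_r^\kappa$.

Our weight is $\pi_r=e^{-\beta_rU}\nu_r^\kappa$. With $\theta_r=\sum_{j\in S}q_j$, we have for $r\le t$

$$|F|\le N(t/\kappa),\qquad\int_0^t\theta_r\,dr\le\kappa N(t/\kappa). \tag{4.2}$$

**PROPOSITION 2.** *Let $0<\varepsilon\le1/2$ and $Z=e^{\varepsilon m'\beta_t}(\varepsilon m\kappa)^{-N(t/\kappa)/2}$. For $0<r\le t$ and $h\ge0$,*
$$\pi_r\{U\ge h\}\le Ze^{-(1-\varepsilon)\beta_rh},\qquad\int(U-h)_+\,d\pi_r\le\frac{2Z}{\beta_r}e^{-(1-\varepsilon)\beta_rh}.$$

**PROOF.** Since $T$ is nonincreasing, each factor with $j\in F$ has density at most $(\beta_r/(4\pi\kappa))^{1/2}$. The other factors have mass one. By (A1) and Gaussian integration, $\int e^{-\varepsilon\beta_rU}d\nu_r^\kappa\le Z$. This gives the first bound, and integrating it in $h$ gives the second. □

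For a Borel function $0\le\phi\le1$, let $u_r(x)=E\{\phi(x(t))\mid x(r)=x\}$. In the rest of this section, derivatives are taken in the coordinates $z=Q^{-1/2}x$, and a dot denotes $d/dr$.

The function $u_r$ is smooth with bounded derivatives, locally uniformly in $r<t$. It tends to $\phi$ in $L^2_{\rm loc}$ as $r\uparrow t$. In the coordinates $z$ the drift is $q_1L$-Lipschitz and the noise is $\sqrt{2T}\,dw$. So the Bismut–Elworthy–Li formula [19], applied over one unit of time, gives

$$|\nabla u_r|^2\le C\beta_t,\qquad r\le t-1. \tag{4.3}$$

Define
$$M_r=\int u_r^2\,d\pi_r,\qquad I_r=\int|\nabla u_r|^2\,d\pi_r,\qquad M_0=\lim_{r\downarrow0}M_r=u_0(0)^2e^{-\beta_0U(0)}.$$

**PROPOSITION 3.** *At switching times, $M_r$ and $I_r$ can only jump upward. At all other times,*

$$\dot M_r\ge T(r)I_r-\int(\dot\beta_rU+L\theta_r)\,u_r^2\,d\pi_r, \tag{4.4}$$

$$\dot I_r\ge-\int\big((\dot\beta_r+12L\beta_r\theta_r)U+3L\theta_r\big)|\nabla u_r|^2\,d\pi_r. \tag{4.5}$$

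**PROOF.** The first assertion holds because the weight increases. Put $V=\beta_rU$ and $\mathscr L=\Delta-\nabla V\cdot\nabla$, where $\Delta$ is now the Laplacian. Then $(\partial_r+T\mathscr L)u=0$. Subscripts $F$ and $S$ denote derivatives in the two groups of coordinates. By (A1) and (2.3),

$$T\Delta_SV\le L\theta,\qquad T\|V_{SS}\|\le L\theta,\qquad T|V_S|^2\le2L\beta\theta U. \tag{4.6}$$

The density $\nu$ of $\nu_r^\kappa$ depends only on $z_S$, and $\partial_r\nu=T\Delta\nu$. The weight has Gaussian decay, so we may integrate by parts. For $f=u^2$ or $f=|\nabla u|^2$ we obtain

$$\frac d{dr}\int f\,d\pi=\int\Big[(\partial_r+T\mathscr L)f-\dot\beta Uf+T\big(f|V_S|^2-f\Delta_SV-f_S\cdot V_S\big)\Big]d\pi. \tag{4.7}$$

For $f=u^2$ we have $(\partial_r+T\mathscr L)f=2T|\nabla u|^2$ and $u^2|V_S|^2-2u\,u_S\cdot V_S\ge-|u_S|^2$. With (4.6), this proves (4.4).

For $f=|\nabla u|^2$, the Bochner formula gives
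$$(\partial_r+T\mathscr L)f=2T\,\Gamma_2,\qquad\Gamma_2=|\nabla^2u|^2+\nabla^2V(\nabla u,\nabla u).$$
Let $\mathscr L_F=\Delta_F-V_F\cdot\nabla_F$. Because $\nu$ is constant in $z_F$, integration by parts in $z_F$ alone yields
$$\int\big(|u_{FF}|^2+V_{FF}(u_F,u_F)\big)\,d\pi=\int(\mathscr L_Fu)^2\,d\pi,$$
$$\int V_{FS}(u_F,u_S)\,d\pi=-\int\big((V_S\cdot u_S)\mathscr L_Fu+u_{FS}(u_F,V_S)\big)\,d\pi .$$
Put $H^2=|u_{FS}|^2+|u_{SS}|^2$ and $K=|V_S||\nabla u|$. Completing the square in $\mathscr L_Fu$, we find
$$\int\Gamma_2\,d\pi\ge\int\big(H^2-K^2-2HK-L\beta\theta f\big)\,d\pi .$$
Also $|f_S\cdot V_S|\le2HK$. Hence (4.7) is at least
$$\int\big[T(2H^2-6HK-K^2)-(\dot\beta U+3L\theta)f\big]d\pi .$$
Since $2H^2-6HK-K^2\ge-6K^2$, (4.5) follows from (4.6). □

**REMARK.** The curvature of $U$ in the coordinates $F$ has disappeared from (4.5). What remains is controlled by the change in temperature and by $\int\theta_r\,dr$. This is why the estimates below survive over very long times.

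**LEMMA 3.1.** *Take $\kappa=1$, and let $\varepsilon,Z$ be as in Proposition 2. For $0\le r\le t$ and $h\ge0$,*
$$e^{\beta_rh}M_r\le e^{LN(t)}\Big(e^{\beta_th}M_t+2Ze^{\varepsilon\beta_th}\log\frac{\beta_t}{\beta_r}\Big).$$

**PROOF.** We have $Uu^2\le hu^2+(U-h)_+$. By (4.4) and Proposition 2, the function $\psi_r=e^{\beta_rh}M_r$ satisfies
$$\dot\psi_r\ge-L\theta_r\psi_r-2Ze^{\varepsilon\beta_th}\dot\beta_r/\beta_r .$$
Its jumps are upward. Integrate backward from $t$ and use (4.2). □

Put $\alpha=(1-\gamma)/3$ and $\ell_t=(\log(e+t))^\alpha$, so that $\beta_t\ell_t^2=o(\log t)$. Let $\mu_t$ be the law of $x(t)$.

**LEMMA 3.2.** *We have $EU(x(t))\le C\ell_t$ for all $t$. As $t\to\infty$,*
$$P\Big\{\frac{d\mu_t}{d\nu_t^1}(x(t))\le e^{\beta_t\ell_t^2}\Big\}\to1 .$$

**PROOF.** Take $\kappa=1$. We claim that, for Borel sets $B$ and $h\ge0$,

$$\pi_t(B)\le e^{-\beta_th}\quad\Longrightarrow\quad\mu_t(B)\le Ce^{-ch/\ell_t}. \tag{4.8}$$

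Let $\phi=1_B$ and $\chi=1-2^{-\alpha}$. By the Markov property, Lemma 3.1 applies between any two times $r\le r'\le t$. Use it with $\varepsilon=\chi/(4(1+m'))$.

If $r$ is large and $r'\le r^2$, then $\beta_{r'}\le2\beta_r$ and $N(r')=o(\beta_r)$. Hence there is $r_0\ge e$ such that, whenever $r_0\le r\le r'\le r^2$ and $h\ge0$,
$$M_{r'}\le e^{-\beta_{r'}h}\quad\Longrightarrow\quad M_r\le e^{-\beta_r(h-\chi(1+h))}.$$
Each such step multiplies $1+h$ by $2^{-\alpha}$.

For $t>r_0$, at most $1+\log_2\log t$ steps lead from $t$ back to $r_0$. We may suppose that $h'=h/(2\ell_t)-1$ is nonnegative, since otherwise (4.8) is trivial. We then get $M_{r_0}\le e^{-\beta_{r_0}h'}$.

Apply Lemma 3.1 once more, between $0$ and $r_0$, with $\varepsilon=\beta_0/(2\beta_{r_0})$. It gives $M_0\le Ce^{-\beta_0h'/2}$. When $t\le r_0$, only this last step is needed, between $0$ and $t$. Since $u_0(0)=\mu_t(B)$, the claim follows.

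Proposition 2 with $\varepsilon=1/2$ gives $\pi_t\{U\ge h\}\le e^{-\beta_t(h/2-C)}$. Integrating (4.8) in $h$ gives the moment bound. For the density bound, take $B=\{d\mu_t/d\nu^1_t>e^{\beta_t\ell_t^2}\}$ and $h=\ell_t^2$ in (4.8), and use $\pi_t\le\nu_t^1$. □

**LEMMA 3.3.** *Take $\kappa=(\log t)^{-2}$. Then $I_s\le s^{-2+o(1)}$, uniformly in $\phi$.*

**PROOF.** Take $\varepsilon=2^{-p}$ and $h=(\log t)/\beta_t$. By (A2) and the choice of $p$,
$$e^{\beta_th}=t,\qquad e^{\varepsilon\beta_th}=s,\qquad e^{\beta_sh}\ge s^3 .$$
Since $N(t/\kappa)=O((\log t)^\gamma)$, we have $Z=s^{o(1)}$ and $\int_0^t\theta_r\,dr\le C/\log t$.

Integrate (4.4) over $[t/2,t-1]$, using Proposition 2 at level zero. This gives
$$T(t)\int_{t/2}^{t-1}I_r\,dr\le CZ .$$
So there is a time $r_*$ in this interval with $tI_{r_*}\le s^{o(1)}$.

Now put $\psi_r=e^{\beta_rh}I_r$, so that $\psi_{r_*}\le s^{o(1)}$. In (4.5), bound $U$ by $h+(U-h)_+$. Estimate the second part by (4.3) and Proposition 2. For $s\le r\le r_*$ we get
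$$\dot\psi_r\ge-C(\log t)\,\theta_r\psi_r-C\beta_tZs\,\big(\dot\beta_r/\beta_r+\theta_r\big).$$
The jumps are upward, and both $(\log t)\theta_r$ and $\dot\beta_r/\beta_r$ have bounded integrals over $[s,t]$. Backward integration gives $\psi_s\le s^{1+o(1)}$, which proves the lemma. □

**PROOF OF LEMMA 3.** Write $N,\omega,\bar\omega$ for their values at $t$. Put $h=2U(y)+2^{p+2}\bar\omega$, $\phi=1_{\{U>h\}}$ and $X=x(s)$. We must show that $Eu_s(X)\to0$.

Let $Y$ be independent of $X$, with independent coordinates
$$Y_j\sim N(y_j,T(s))\quad\text{if }q_js\ge1,\qquad Y_j\sim N(0,q_j\tau(s))\quad\text{otherwise}.$$

*Step 1: $Eu_s(Y)\to0$.* For large $r$,
$$\tau(r)\le2\sqrt r\,T(0)+2rT(\sqrt r)\le5rT(r).$$
Hence $E|Y-y|^2\le5T(s)N(s)\le C\omega$. By (2.3), the event
$$\mathscr A=\{U(Y)\le2U(y)+\bar\omega\}$$
has probability tending to one.

By (2.1) and the bound on $\tau$, we have $q_j\tau(1/q_j)\le C/j$. Let $n=\dim\mathbb H(s)\le N$. For large $t$, the density of $Y$ with respect to $\nu_s^1$ is therefore at most

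$$\prod_{j\le n}(C\beta_s/j)^{1/2}\le(eC\beta_t/N)^{N/2}\le e^{\beta_t\bar\omega}. \tag{4.9}$$

Apply Proposition 2 and Lemma 3.1 with $\kappa=1$ and $\varepsilon=\omega$, so that $\varepsilon\beta_t=N$. Since $h$ is bounded,
$$e^{\beta_sh}M_s\le Ce^{CN}\omega^{-N/2}\le e^{\beta_t\bar\omega}$$
for large $t$. Combining this with (4.9) and $\beta_t\le2^p\beta_s$, we get
$$E\{u_s(Y)^2;\mathscr A\}\le e^{\beta_t\bar\omega+\beta_s(2U(y)+\bar\omega)}M_s\le e^{(3\beta_t-2^{p+2}\beta_s)\bar\omega}\le e^{-\beta_t\bar\omega}.$$
This tends to zero, because $\beta_t\bar\omega=N\log(1/\omega)$.

*Step 2: the slow coordinates of $X$ and $Y$ have almost the same law.* From now on $\kappa=(\log t)^{-2}$, and $F,S$ refer to time $s$. Subscripts on $X$ and $Y$ denote groups of coordinates.

Without their drift, the coordinates of the diffusion in $S$ would have the law of $Y_S$ at time $s$. For $j\in S$ we have $q_j<\kappa/s$. By the Girsanov bound, (2.3) and Lemma 3.2, the relative entropy of the law of $X_S$ with respect to that of $Y_S$ is at most
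$$\frac{\beta_s\kappa}{4s}\int_0^s2L\,EU(x(r))\,dr\le C\kappa\beta_s\ell_s\to0 .$$
So the two laws approach each other in total variation. In particular, their density ratio $f$ satisfies $P\{f(X_S)\le2\}\to1$.

*Step 3: the other coordinates can be exchanged.* For $0\le\lambda\le1$ put
$$X^\lambda=\big((1-\lambda)X_F+\lambda Y_F,\;X_S\big).$$
Let $\mathscr G$ be the event on which
$$\frac{d\mu_s}{d\nu^1_s}(X)\le e^{\beta_s\ell_s^2},\qquad f(X_S)\le2,\qquad|X|\le\ell_s,\qquad|Y|\le\ell_s .$$
By Lemma 3.2, (A1) and the preceding steps, $P(\mathscr G)\to1$.

The measure $\nu_s^\kappa$ dominates $\nu_s^1$, and in the coordinates $F$ it is a multiple of Lebesgue measure. We claim that $P\{X^\lambda\in\cdot\,;\mathscr G\}$ has density at most $s^{o(1)}$ with respect to $\nu_s^\kappa$. For $\lambda\le1/2$, condition on $Y$ and use the first bound defining $\mathscr G$. For $\lambda\ge1/2$, condition on $X$, and use (4.9) and $f(X_S)\le2$. In either case the dilation costs at most $2^{|F|}=s^{o(1)}$, which proves the claim.

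On $\mathscr G$ we have $\beta_sU(X^\lambda)\le C\beta_s\ell_s^2=o(\log s)$. So the density with respect to $\pi_s$ is also at most $s^{o(1)}$.

In the coordinates $z$, the path $\lambda\mapsto X^\lambda$ has speed at most $2\ell_s\sqrt{s/\kappa}$ on $\mathscr G$. By the Cauchy–Schwarz inequality and Lemma 3.3,
$$E\{|u_s(X^1)-u_s(X^0)|;\mathscr G\}\le s^{1/2+o(1)}I_s^{1/2}\le s^{-1/2+o(1)}.$$

Here $X^0=X$. By Step 2, the laws of $X^1$ and $Y$ approach each other in total variation. Step 1 now gives $Eu_s(X)\to0$, which is (4.1). □

## 5. Proof of Lemma 4

We build an infinitely long valley along the unit sphere. Its floor descends so gently that it never reaches height $1/2$. Motion along it is unaffected by anything that happens in directions already passed.

Fix a nonnegative $\varphi\in C_c^\infty(-1,1)$ with $\|\varphi\|=1$, and let $\varphi_t=\varphi(\cdot-t)$. Dots now denote derivatives in $t$. For a small $r>0$ put
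$$|y|_t=\|P_{t-4}y\|,\qquad\Omega=\{y:|y-\varphi_t|_t<r\text{ for some }t\in\mathbb R\}.$$

Suppose $t\le t'$ both witness $y\in\Omega$. Then $|\varphi_t-\varphi_{t'}|_{t'}<2r$. This forces $t'-t<2$, hence $\|\varphi_t-\varphi_{t'}\|<2r$, and hence $t'-t=O(r)$.

Near a witness $t$, the function $t'\mapsto\langle y,\varphi_{t'}\rangle$ differs from $t'\mapsto\langle\varphi_t,\varphi_{t'}\rangle$ by $O(r)$ in each $C^k$ norm. The latter has a nondegenerate maximum at $t$. For small $r$, the former therefore has exactly one critical point $\rho(y)$ in a fixed neighborhood of $t$. It satisfies $\rho(y)=t+O(r)$ and does not depend on the witness.

By the implicit function theorem and translation invariance, $\rho$ is smooth on $\Omega$, with bounded derivatives of every order. Moreover

$$\nabla\rho(y)=-\dot\varphi_\rho/\langle y,\ddot\varphi_\rho\rangle,\qquad\|\nabla\rho(y)\|\ge c. \tag{5.1}$$

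Choose a smooth partition of unity $\{\varsigma(\cdot-n)\}_{n\in\mathbb Z}$ with $\varsigma$ supported in $(-1,1)$. Choose a smooth $\chi_0$ equal to one on $[0,r^2/9]$ and to zero on $[r^2/4,\infty)$. Put $\psi(t)=1/(1+e^t)$. On $\Omega$ define
$$\chi(y)=\sum_n\varsigma(\rho-n)\,\chi_0\big(|y-\varphi_\rho|_{n-1}^2\big),\qquad g(y)=\chi(y)\big(\langle y,\varphi_\rho\rangle-1-\psi(\rho)\big),$$
and set $g=0$ elsewhere.

If $\chi(y)\ne0$, then $|y-\varphi_\rho|_\rho\le r/2$, so $\Omega$ contains the open ball of radius $r/2$ about $y$. Thus $g$ is smooth on the whole space. It is bounded, as is each of its derivatives, and $g(0)=0$.

Where $\chi=1$ in a neighborhood of $y$, we have

$$\Phi(y)=\tfrac12+\Psi(y),\qquad\Psi(y)=\tfrac12\|y-\varphi_\rho\|^2+\psi(\rho),\qquad\nabla\Phi(y)=(y-\varphi_\rho)+\psi'(\rho)\nabla\rho. \tag{5.2}$$

This holds in the tube $\mathscr T$ of points at distance less than $r/3$ from the curve $\{\varphi_t\}$, where $\varphi_\rho$ is the nearest point of the curve. For $l\ge0$ put
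$$\lambda_l=\min\big(r^2/200,\ \psi(l+10)\big),\qquad O_l=\{y\in\mathscr T:\ P_ly=y,\ \Psi(y)\le\lambda_l\}.$$
A point of $O_l$ is within $r/10$ of the curve and has $\rho\ge l+10$. We need two properties of these sets.

First, let $y\in O_l$, and let $y'$ be any function supported in $(-\infty,l+1)$. Adding $y'$ to $y$ changes neither $\rho$ nor the seminorms that occur in $\chi$. So (5.2) holds at $y+y'$, and

$$\Phi(y+y')\ge\tfrac12,\qquad\nabla\Phi(y+y')=\nabla\Phi(y)+y',\qquad P_l\nabla\Phi(y)=\nabla\Phi(y). \tag{5.3}$$

For the same reason $P_{l+1}y\in\mathscr T$ and $\Psi(P_{l+1}y)\le\Psi(y)$.

Second, the two terms of $\nabla\Phi$ in (5.2) are orthogonal, because $\langle y-\varphi_\rho,\dot\varphi_\rho\rangle=0$. Also $|\psi'|\ge\psi/2$ on $[0,\infty)$. By (5.1), $\|\nabla\Phi\|^2\ge c\Psi^2$ on $O_l$. Since $\nabla\Phi$ is Lipschitz, there are constants $a_*,c_1,C_1>0$, independent of $l$, with the following property. If $y\in O_l$, $0<a\le a_*$ and $\|v\|\le a_*$, then $y^+=y-a\nabla\Phi(y)+v$ lies in $\mathscr T$, and

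$$\Psi(y^+)\le\Psi(y)-c_1a\Psi(y)^2+C_1\|v\|. \tag{5.4}$$

Take $y_0=\varphi_t$ with $\psi(t)\le\lambda_0/2$. Put $\varepsilon_l=\min(a_*,\lambda_{l+1}/(4C_1))$, and choose the $K_l$ so that

$$c_1(\lambda_{l+1}/4)^2\sum_{K_l\le k<K_{l+1}}a_k>\lambda_l. \tag{5.5}$$

We show by induction that $P_ly_{K_l}\in O_l$ and $\Psi(P_ly_{K_l})\le\lambda_l/2$. This holds for $l=0$. Assume it for $l$, and put $z_k=P_ly_k$. As long as $z_k\in O_l$, (5.3) gives the closed recursion
$$z_{k+1}=z_k-a_k\nabla\Phi(z_k)+P_lv_k .$$

By (5.4), the increases of $\Psi(z_k)$ between $K_l$ and $K_{l+1}$ total at most $\lambda_{l+1}/4$. Hence $z_k\in O_l$ throughout this range. By (5.4) and (5.5), $\Psi(z_k)\le\lambda_{l+1}/4$ at some step of the range, so $\Psi(z_{K_{l+1}})\le\lambda_{l+1}/2$. Applying $P_{l+1}$ completes the induction.

Finally, (5.3) gives $\Phi(y_k)\ge1/2$ for every $k$. □

## References

[1] Gelfand, S. B., and Mitter, S. K., Simulated annealing type algorithms for multivariate optimization, *Algorithmica*, Vol. 6, pp. 419–436, 1991.

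[2] Aluffi-Pentini, F., Parisi, V., and Zirilli, F., Global optimization and stochastic differential equations, *Journal of Optimization Theory and Applications*, Vol. 47, 1985.

[3] Chiang, T. S., Hwang, C. R., and Sheu, S. J., Diffusion for global optimization in $\mathbb R^n$, *SIAM Journal on Control and Optimization*, Vol. 25, 1987.

[4] Holley, R., Kusuoka, S., and Stroock, D., Asymptotics of the spectral gap with applications to the theory of simulated annealing, *Journal of Functional Analysis*, Vol. 83, 1989.

[5] Fournier, N., and Tardif, C., On the simulated annealing in $\mathbb R^d$, arXiv:2003.06360, 2020.

[6] Gelfand, S. B., and Mitter, S. K., Recursive stochastic algorithms for global optimization in $\mathbb R^d$, *SIAM Journal on Control and Optimization*, Vol. 29, 1991.

[7] Tang, W., and Zhou, X. Y., Simulated annealing from continuum to discretization: a convergence analysis via the Eyring–Kramers law, arXiv:2102.02339, 2021.

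[8] Jia, Y., and Ouyang, D., SDE approximation of zeroth-order stochastic gradient descent: finite-time error bound and long-time agreement, arXiv:2612.19924, 2026.

[9] Jacquot, S., Simulated annealing for stochastic semilinear equations on Hilbert spaces, *Stochastic Processes and their Applications*, Vol. 64, 1996.

[10] Pillai, N. S., Stuart, A. M., and Thiéry, A. H., Noisy gradient flow from a random walk in Hilbert space, *Stochastic Partial Differential Equations: Analysis and Computations*, Vol. 2, 2014.

[11] Muzellec, B., Sato, K., Massias, M., and Suzuki, T., Dimension-free convergence rates for gradient Langevin dynamics in RKHS, *Proceedings of the Conference on Learning Theory*, 2022.

[12] Baldassari, L., Garnier, J., Sølna, K., and de Hoop, M. V., Dimension-free multimodal sampling via preconditioned annealed Langevin dynamics, arXiv:2602.01449, 2026.

[13] Huang, H., and Kouhkouh, H., A derivative-free particle method for optimization in Hilbert spaces, arXiv:2605.31565, 2026.

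[14] Bakry, D., Gentil, I., and Ledoux, M., *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[15] Poon, C.-C., Unique continuation for parabolic equations, *Communications in Partial Differential Equations*, Vol. 21, 1996.

[16] Hairer, M., Exponential mixing properties of stochastic PDEs through asymptotic coupling, *Probability Theory and Related Fields*, Vol. 124, 2002.

[17] Nemirovsky, A. S., and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[18] Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A., Lower bounds for finding stationary points I, *Mathematical Programming*, Vol. 184, 2020.

[19] Elworthy, K. D., and Li, X.-M., Formulae for the derivatives of heat semigroups, *Journal of Functional Analysis*, Vol. 125, 1994.
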